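# Six-unit independence and the asymptotic exactness of the quadratic assignment procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic assignment procedure (QAP), or Mantel test, assesses the association between two networks by relabelling the units of one of them. It is exact when the networks are independent. After studentization, it is asymptotically valid when they are only uncorrelated, provided that certain kernels are non-degenerate. We ask how much independence QAP needs without this proviso. Call two networks $k$-unit independent if their subnetworks on any $k$ units are independent. No finite $k$ implies independence. We show that (a) six-unit independence makes QAP asymptotically exact, with or without studentization, in every dissociated exchangeable model with finite variances, and (b) five-unit independence does not: the limiting type one error rate of either test can be an arbitrarily large multiple of a small nominal level. For the non-studentized test, (a) holds uniformly under fourth-moment conditions. Result (a) rests on a sum-of-squares identity for overlapping four-cycles, and result (b) on an explicit pair of block models.

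## 1. Introduction to the null hypotheses of QAP

QAP compares the correlation between two dyadic matrices with its values after the units of one matrix are permuted. It goes back to Mantel (1967) and Hubert and Schultz (1976), and became a standard method of network analysis through Krackhardt (1988) and Dekker et al. (2007).

Its theory concerns two null hypotheses. The strong null hypothesis states that the networks are independent. Barbour and Eagleson (1986) studied the resulting permutation distribution, and Zhang (2026) gave permutation moments and a non-Gaussian null limit for U-centered arrays. The weak null hypothesis states that the two measurements on a dyad are uncorrelated. Extending the theory of robust permutation tests (Chung and Romano, 2013; DiCiccio and Romano, 2017), Shi and Ding (2024) proved that the studentized QAP is asymptotically valid under the weak null hypothesis. Their paper is the closest to this one. It assumes non-degenerate kernels and, for QAP, no idiosyncratic errors, and it leaves the removal of both restrictions open. Dekker and Krause (2026) examined studentization in Poisson network regression.

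The two hypotheses are far apart. One restricts a single dyad, while the other restricts all units at once. Between them lie the hypotheses that the subnetworks on $k$ units are independent, which to our knowledge have not been studied for QAP. It is not evident that any finite $k$ suffices. With degenerate kernels, the $j$th cumulant of the limiting distribution involves a cycle through $j$ units, so the limit appears to depend on subnetworks of every size.

We show that the exact threshold is six. First, six-unit independence forces the idiosyncratic errors of the two networks to be conditionally independent, and it forces the spectrum of their product to factorize. Second, it makes QAP asymptotically exact with no non-degeneracy condition, even when the permutation distribution has a random limit. Third, five-unit independence is insufficient for both the ordinary and the studentized QAP, even without idiosyncratic errors. Once degeneracy is allowed, studentization does not lower the threshold.

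The first step draws on earlier ideas. Chung et al. (1989) showed that edge and four-cycle densities force a graph to be quasirandom, and Grübel (2026) turned this into a homogeneity test. Four-point patterns force the independence of two continuous real variables (Yanagimoto, 1970; Král' and Pikhurko, 2013; Bergsma and Dassios, 2014). There, a positive combination of two dependence measures needs fewer observations than either one (Drton et al., 2020), and our identity has a similar cancellation. Its summands are related to the Hilbert–Schmidt independence criterion (Gretton et al., 2005), which Wen and Szabó (2026) used to test the independence of latent position graphs. Unlike these conditions, six-unit independence does not characterize independence. It forces enough of it for the test to work.

Section 2 sets up the model and the hypotheses. Section 3 shows that six units suffice, and Section 4 shows that five do not. Section 5 discusses limitations. The proofs are in the supplementary material.

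**Notation.** Write $[n]=\{1,\dots,n\}$ and let $\mathbb S_n$ be its permutation group. Data matrices are symmetric with zero diagonal. For $A=(a_{ij})$, let $\bar a$ be the off-diagonal mean, $A_\pi=(a_{\pi(i)\pi(j)})$, and $A_{[k]}=(a_{ij})_{i,j\in[k]}$. The entrywise product is $A\circ B$. We identify a square-integrable kernel with its integral operator, and write $\mathbb Eu=\int u$ for a function $u$ on $[0,1]$. The symbol $\rightsquigarrow$ denotes convergence in distribution, $\|\cdot\|_q$ the $L^q$ norm, and $K$ a constant that may change between lines.

## 2. Basic setting and hypotheses for QAP

For an $n\times n$ matrix $C=(c_{ij})$, define
$$N(C)=\frac1n\sum_{i\ne j}c_{ij},\qquad D(C)=\frac1{n^2}\sum_{i}\Big(\sum_{j\ne i}c_{ij}\Big)^2 .$$

**Definition 2.1 (QAP).** Let $\widehat C=\widehat C(A,B)$ have off-diagonal entries $(a_{ij}-\bar a)(b_{ij}-\bar b)$. Let $W$ be one of
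$$W_{\rm raw}=N(\widehat C),\qquad W_{\rm stu}=\frac{N(\widehat C)}{2D(\widehat C)^{1/2}},$$
with $0/0=0$. The QAP $p$-value is
$$p_{\rm QAP}=\frac1{n!}\sum_{\pi\in\mathbb S_n}\mathbf 1\{|W(A_\pi,B)|\ge|W(A,B)|\}.$$
We call QAP *asymptotically exact* if $p_{\rm QAP}\rightsquigarrow{\rm Unif}(0,1)$.

Up to factors that do not affect the $p$-value, $W_{\rm raw}$ is the Pearson correlation and $W_{\rm stu}$ is the studentized correlation of Shi and Ding (2024).

**Assumption 2.1.** Let $X_i$ and $U_{ij}=U_{ji}$ be independent ${\rm Unif}(0,1)$ variables. For $i\neq j$,
$$a_{ij}=F_a(X_i,X_j,U_{ij}),\qquad b_{ij}=F_b(X_i,X_j,U_{ij}),$$
where $F_a$ and $F_b$ are symmetric in their first two arguments. Both entries have finite positive variance.

Assumption 2.1 is in force throughout. Every dissociated, jointly exchangeable pair of symmetric arrays has this form (Hoover, 1979; Aldous, 1981). The model of Shi and Ding (2024) is the case without the $U_{ij}$. Since $p_{\rm QAP}$ is invariant to location and scale, we standardize $a_{12}$ and $b_{12}$ to mean zero and variance one, except when describing examples.

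Let $\alpha(x,y)$, $\beta(x,y)$ and $\phi(x,y)$ be the conditional means of $a_{12}$, $b_{12}$ and $a_{12}b_{12}$ given $(X_1,X_2)=(x,y)$. Put $\alpha_1(x)=\int\alpha(x,y)\,dy$ and $\eta_\alpha={\rm Var}\{\alpha_1(X_1)\}$, and define $\beta_1,\eta_\beta,\phi_1,\eta_\phi$ likewise. The model is *non-degenerate* if $\eta_\alpha\eta_\beta\eta_\phi>0$. This fails, for instance, when all units of one network have the same expected degree.

The hypotheses are
$$\mathrm H_{0\rm w}:\ \mathbb E(a_{12}b_{12})=0,\qquad \mathrm H_k:\ A_{[k]}\perp\!\!\!\perp B_{[k]}\quad(k\ge2).$$
By exchangeability, $\mathrm H_k$ applies to any $k$ units. We have $\mathrm H_{k+1}\Rightarrow\mathrm H_k\Rightarrow\mathrm H_{0\rm w}$, and the infinite arrays are independent exactly when every $\mathrm H_k$ holds. For Euclidean distance matrices, $\mathrm H_3$ already gives zero distance covariance and hence independence (Székely et al., 2007). For general networks, the hierarchy is strict.

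**Example 2.1 (Dependent sociabilities).** Fix $k\ge2$, and let $\ell_k$ be the shifted Legendre polynomial of degree $k$. Let $(R_i,S_i)$ have density $1+\ell_k(r)\ell_k(s)$ on $[0,1]^2$. Given these features, draw independent ties $a_{ij}\sim{\rm Bernoulli}(R_iR_j)$ and $b_{ij}\sim{\rm Bernoulli}(S_iS_j)$. The conditional probability of a subnetwork on $k$ units has degree at most $k-1$ in each feature, so $\mathrm H_k$ holds. However, $\mathrm H_{k+1}$ fails, because
$${\rm Cov}\Big(\prod_{j=2}^{k+1}a_{1j},\prod_{j=2}^{k+1}b_{1j}\Big)=4^{-k}\Big\{\int r^k\ell_k(r)\,dr\Big\}^2>0 .$$

## 3. Theory for QAP under six-unit independence

### 3.1 Consequences of six-unit independence

For functions $f$ and $g$, let $\alpha_f(x,y)$ and $\beta_g(x,y)$ be the conditional means of $f(a_{12})$ and $g(b_{12})$. Let $\mathcal F\subset L^2[0,1]$ be the closed linear span of the ranges of the operators $\alpha_f$ over bounded measurable $f$. Define $\mathcal G$ from the $\beta_g$ in the same way.

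Both spaces contain the constants. If $f(a_{12})$ is only square integrable, truncation shows that $\mathcal F$ still contains the range of $\alpha_f$, and hence almost every section $\alpha_f(\cdot,y)$. Thus $\mathcal F$ is spanned by a unit's propensities to form a single tie in $A$.

**Theorem 3.1 (Structure under $\mathrm H_6$).** *Under $\mathrm H_6$:*

1. *$\mathbb E(uu'vv')=\mathbb E(uu')\,\mathbb E(vv')$ for all $u,u'\in\mathcal F$ and $v,v'\in\mathcal G$;*
2. *$a_{12}$ and $b_{12}$ are conditionally independent given $(X_1,X_2)$.*

*Consequently, $\phi=\alpha\beta$ and $\phi_1=\alpha_1\beta_1$ pointwise almost everywhere. If $\alpha=\sum_k\lambda_ku_k\otimes u_k$ and $\beta=\sum_l\mu_lv_l\otimes v_l$ are spectral expansions, then so is $\phi=\sum_{k,l}\lambda_k\mu_l\,(u_kv_l)\otimes(u_kv_l)$.*

Here and below, spectral expansions use orthonormal eigenfunctions and only nonzero eigenvalues.

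To see where six comes from, take bounded entries. For $I\subset[4]$, put
$$t_I=\mathbb E(a_{12}a_{23}a_{34}a_{41}\,b_{1'2'}b_{2'3'}b_{3'4'}b_{4'1'}),$$
where $i'=i+4$ for $i\in I$ and $i'=i$ otherwise. This moment involves $4+|I|$ units. The direct squared measure of departure from part 1 is $t_{\{2,4\}}-2t_{\{2,3,4\}}+t_{[4]}$, whose middle term needs seven units. Adding further squares cancels that term and gives, in every model,
$$t_\emptyset-4t_{\{1,2\}}+2t_{\{1,3\}}+t_{[4]}\ \ge\ 0. \tag{3.1}$$
The last term always factorizes, and the other terms involve at most six units. Under $\mathrm H_6$, equality holds and every square vanishes.

### 3.2 Sampling and permutation distributions

Let $\pi_0$ be the identity, and let $\pi_1,\dots,\pi_m$ be independent uniform permutations, independent of the data. Write $N_r$ and $D_r$ for $N$ and $D$ evaluated at $\widehat C(A_{\pi_r},B)$. Let $\zeta_0,\dots,\zeta_m$ be independent standard normal variables.

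**Theorem 3.2 (Joint limit of the observed and permuted statistics).** *Assume $\mathrm H_{0\rm w}$ and $\mathbb E(a_{12}^2b_{12}^2)<\infty$. The following limits hold jointly over $r=0,\dots,m$.*

1. *With $\eta_0=\eta_\phi$ and $\eta_r=\eta_\alpha\eta_\beta$ for $r\ge1$,*
$$(n^{-1/2}N_r,\ n^{-1}D_r)\rightsquigarrow(2\eta_r^{1/2}\zeta_r,\ \eta_r).$$

2. *Assume also that $\alpha_1=\phi_1=0$, that $\mathbb E(a_{12}^2b_{12}^2)=1$, and that $a_{12}\perp\!\!\!\perp b_{12}\mid(X_1,X_2)$. Let $(\lambda_k,u_k)$, $(\mu_l,v_l)$ and $(\nu^0_j,w_j)$ be the eigenpairs of $\alpha$, $\beta$ and $\phi$. Put $\nu^r_{kl}=\lambda_k\mu_l$ for $r\ge1$, and $\tau_r^2=1-\sum_s(\nu^r_s)^2$. Then*
$$(N_r,D_r)\rightsquigarrow\Big(\sum_s\nu^r_s\{(Z^r_s)^2-1\}+\sqrt2\,\tau_r\zeta_r,\ \ \sum_s(\nu^r_sZ^r_s)^2+\tau_r^2\Big). \tag{3.2}$$
*The $Z^r_s$ are jointly normal and independent of the $\zeta_r$. For each $r$ they are independent standard normal variables, and for distinct $r,r'\ge1$,*
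$$\mathbb E(Z^r_{kl}Z^{r'}_{k'l'})=\mathbf 1\{k=k'\}\,\mathbb Ev_l\,\mathbb Ev_{l'},\qquad \mathbb E(Z^0_jZ^r_{kl})=\mathbb E(w_ju_k)\,\mathbb Ev_l .$$

Part 1 carries the conclusions of Shi and Ding (2024) over to models with idiosyncratic errors, as they conjectured. In non-degenerate models, the studentized QAP is asymptotically exact under $\mathrm H_{0\rm w}$. The ordinary QAP is asymptotically exact if and only if $\eta_\phi=\eta_\alpha\eta_\beta$. This equality follows from $\mathrm H_3$, since $\eta_\phi=\mathbb E(a_{12}a_{13}b_{12}b_{13})$. It does not follow from $\mathrm H_2$: Example 2.1 with $k=2$ has $\eta_\phi/(\eta_\alpha\eta_\beta)=29/25$.

In part 2, each marginal limit of $N_r$ has the form known for degenerate dyadic averages (Janson and Nowicki, 1991; Menzel, 2021). The marginals alone do not determine the error rate, because the permutation distribution can stay random. For example, take independent networks $a_{ij}=u(X_i)u(X_j)$ and $b_{ij}=\{v(X_i)+v(X_j)\}/\sqrt2$. Then $N_r\rightsquigarrow\sqrt2\,Y\xi_r$, where $Y,\xi_0,\dots,\xi_m$ are independent standard normal variables and $Y$ is common to all permutations.

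### 3.3 Asymptotic exactness of QAP

**Theorem 3.3 (Six units suffice).** *Under $\mathrm H_6$, QAP is asymptotically exact with both $W_{\rm raw}$ and $W_{\rm stu}$.*

Theorem 3.3 needs only finite variances. The next theorem also covers models that approach degeneracy at any rate, or whose rank grows with $n$. Let $\mathcal M_k(M)$ be the class of models that satisfy $\mathrm H_k$ and
$$\mathbb Ea_{12}^4\le M,\qquad \mathbb Eb_{12}^4\le M,\qquad \mathbb E\alpha_1^4\le M\eta_\alpha^2,\qquad \mathbb E\beta_1^4\le M\eta_\beta^2 .$$
These conditions place no lower bound on $\eta_\alpha$ or $\eta_\beta$.

**Theorem 3.4 (Uniform exactness).** *For $W_{\rm raw}$ and every $M<\infty$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal M_6(M)}\ \sup_{0\le\gamma\le1}\ |\mathbb P(p_{\rm QAP}\le\gamma)-\gamma|=0 .$$

The proof makes the two networks independent one unit at a time, by Lindeberg's replacement method (Chatterjee, 2006; Mossel et al., 2010). Theorem 3.1 supplies the two matching moments that each replacement requires.

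## 4. Failure of QAP under five-unit independence

Let $\theta\in(0.4,0.5)$ solve
$$(1-\theta)^2=(1+\theta)^2\{\theta^4+(1-\theta)^4\}. \tag{4.1}$$
The difference of the two sides changes sign on this interval, and $\theta\approx0.475$. Give each unit a pair $(R_i,S_i)$ that equals $(1,0)$ with probability $\theta$, and $(0,1)$ or $(1,1)$ with probability $(1-\theta)/2$ each. Give it also four independent fair signs $\epsilon_i,\sigma_i,\epsilon_i',\sigma_i'$.

**Example 4.1 (Two binary block models).** Set
$$a_{ij}=\epsilon_i\epsilon_j\ \text{ if }\sigma_i\ne\sigma_j\text{ and }R_i\ne R_j,\qquad b_{ij}=\epsilon'_i\epsilon'_j\ \text{ if }\sigma'_i\ne\sigma'_j\text{ and }S_i=S_j .$$
All other entries above the diagonal are independent fair signs. Each network is a stochastic block model with eight blocks.

**Example 4.2 (A version without idiosyncratic errors).** Let $L=4^h$, and let $G$ be the $h$-fold Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Give each unit two further independent features $V_i,V_i'$, uniform on $[L]$. Set
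$$a_{ij}=\epsilon_i\epsilon_j\mathbf 1\{\sigma_i\ne\sigma_j\}\,G(V_i,V_j)^{\mathbf 1\{R_i=R_j\}},\qquad b_{ij}=\epsilon'_i\epsilon'_j\mathbf 1\{\sigma'_i\ne\sigma'_j\}\,G(V'_i,V'_j)^{\mathbf 1\{S_i\ne S_j\}} .$$
These signed networks belong to the model of Shi and Ding (2024).

**Theorem 4.1 (Five units do not suffice).** *Both examples satisfy $\mathrm H_5$.*

1. *In Example 4.1, $\rho(\gamma)=\lim_n\mathbb P(p_{\rm QAP}\le\gamma)$ exists. As $\gamma\to0$,*
$$\rho(\gamma)=\gamma^{\sqrt{1-\theta^2}+o(1)}\ \text{ for }W_{\rm raw},\qquad \rho(\gamma)\asymp\gamma\log^4(1/\gamma)\ \text{ for }W_{\rm stu}.$$
2. *For every $c>1$ and every sufficiently small $\gamma$, Example 4.2 with large enough $L$ has $\liminf_n\mathbb P(p_{\rm QAP}\le\gamma)>c\gamma$ for both statistics.*

The examples are degenerate, but excluding exact degeneracy does not rescue Theorem 3.4 under $\mathrm H_5$. In Example 4.1, add $\delta(\chi_i+\chi_j)$ to $a_{ij}$ and $\delta(\chi'_i+\chi'_j)$ to $b_{ij}$, with new independent fair signs $\chi_i,\chi'_i$. The resulting models are non-degenerate and lie in a fixed class $\mathcal M_5(M)$. For each $n$, a small enough $\delta$ can only break ties, so it cannot increase $p_{\rm QAP}$.

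Table 1 collects the results.

**Table 1.** Weakest hypothesis in the hierarchy that guarantees asymptotic exactness, for models with $\mathbb E(a_{12}^2b_{12}^2)<\infty$.

| Class of models | QAP with $W_{\rm raw}$ | QAP with $W_{\rm stu}$ |
|---|---|---|
| Non-degenerate | $\mathrm H_3$ | $\mathrm H_{0\rm w}$ |
| Without idiosyncratic errors | $\mathrm H_6$ | $\mathrm H_6$ |
| All | $\mathrm H_6$ | $\mathrm H_6$ |

## 5. Discussion

Asymptotically, QAP treats two networks as independent once their six-unit subnetworks are independent, and six cannot be lowered. This is a guarantee about the type one error rate. It is also a limit on power: if the target is full independence, QAP has asymptotic power equal to its level against any dependence that first appears among seven or more units.

Three questions remain. First, we proved uniformity only for the non-studentized statistic. Second, Theorem 4.1 concerns small nominal levels, and we have not determined the largest error rate under $\mathrm H_5$ at a conventional level such as $0.05$. Third, the corresponding thresholds for the multiple regression QAP and for statistics built from triads are unknown.

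# Supplementary material

Section A reviews two known results and proves three lemmas on permuted arrays. Section B proves the theorems.

## A. Review of probabilistic tools and results on permuted arrays

### A.1 Known results

A dependency graph for a family of random variables is a graph on the family such that disjoint subfamilies joined by no edge are independent.

**Lemma A.1 (Local dependence).** *For each $n$, let $\xi_1,\dots,\xi_{k_n}$ be centered variables, with $k_n\to\infty$ and a dependency graph of maximal degree $d_n$.*

1. *If the variables are uniformly integrable and $d_n=o(k_n)$, their average is $o_{\mathbb P}(1)$.*
2. *If their squares are uniformly integrable, $d_n=O(1)$, and ${\rm Var}(k_n^{-1/2}\sum\xi_i)\to\sigma^2$, then $k_n^{-1/2}\sum\xi_i\rightsquigarrow\mathcal N(0,\sigma^2)$.*

For bounded variables, part 1 is Chebyshev's inequality and part 2 follows from Theorem 2 of Janson (1988). Truncation gives the general case.

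**Lemma A.2 (Small-ball bound).** *Let $\Lambda=\sum_{|I|\le2}c_I\prod_{i\in I}\epsilon_i$, with independent fair signs $\epsilon_i$ and ${\rm Var}(\Lambda)=\sigma^2>0$. Put $\iota=\sigma^{-2}\max_i\sum_{I\ni i}c_I^2$. Then, for all $\delta>0$,*
$$\mathbb P(|\Lambda|\le\delta\sigma)\le K(\delta^{1/2}+\iota^{1/16}).$$

This combines Theorem 2.1 of Mossel et al. (2010) with Theorem 8 of Carbery and Wright (2001).

### A.2 Permuted arrays

Define the seminorm $\|C\|_*=\{N(C)^2+D(C)\}^{1/2}$, which is invariant under relabelling. A *dyadic array* is a square-integrable array generated from the $X_i$ and $U_{ij}$ as in Assumption 2.1. It is *degenerate* if $\mathbb E(F_{12}\mid X_1)=0$.

**Lemma A.3 (Moment bounds).** *Let $F$ and $F'$ be dyadic arrays, possibly dependent, and let $\pi$ be an independent uniform permutation.*

1. *If $\mathbb EF_{12}=0$, then $\mathbb E\|F\|_*^2\le3\,\mathbb EF_{12}^2+5n\,\mathbb E\{\mathbb E(F_{12}\mid X_1)^2\}$.*
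2. *If $F$ or $F'$ is degenerate, then $\mathbb E\|F_\pi\circ F'\|_*\le K\|F_{12}\|_2\|F'_{12}\|_2$.*

*Proof.* Part 1 follows by expanding the squares.

For part 2, assume by symmetry that $F$ is degenerate. Let $S_2,S_3,S_4$ be the sums of $F_{ij}^2$, $F_{ij}F_{ik}$ and $F_{ij}F_{kl}$ over distinct indices. Let $\bar S'_2,\bar S'_3,\bar S'_4$ be the corresponding averages for $F'$. Averaging over $\pi$, as in Mantel (1967), gives
$$\mathbb E^\pi\|F_\pi\circ F'\|_*^2=n^{-2}(3S_2\bar S_2'+5S_3\bar S_3'+S_4\bar S_4').$$
By Cauchy–Schwarz, $|\bar S_3'|,|\bar S_4'|\le\bar S_2'$. Also, $S_3=n^2D(F)-S_2$ and $S_4=n^2N(F)^2-4S_3-2S_2$. The display is therefore at most $K(\|F\|_*^2+S_2/n^2)\bar S_2'$. Take square roots, and apply Cauchy–Schwarz and part 1. ∎

Call $i$ *regular* if the $2m+1$ points $i,\pi_r(i),\pi_r^{-1}(i)$, $r\in[m]$, are distinct. The expected number of irregular points is $O(1)$. Call the permutations *good* if there are at most $n^{1/4}$ irregular points. This event has probability tending to one.

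**Lemma A.4 (Linear statistics).** *Let $u,v,w$ range over finite subsets of $L^2[0,1]$, with $\mathbb Eu=\mathbb Ew=0$. Put $y^0_i=w(X_i)$, and $y^r_i=u(X_{\pi_r(i)})v(X_i)$ for $r\ge1$. Along any sequence of good permutations, the sums $n^{-1/2}\sum_iy^r_i$ have a joint centered normal limit, with covariances*

- *$\mathbb E(ww')$ within $r=0$, and $\mathbb E(uu')\mathbb E(vv')$ within each $r\ge1$;*
- *$\mathbb E(uu')\,\mathbb Ev\,\mathbb Ev'$ between distinct $r,r'\ge1$;*
- *$\mathbb E(wu)\,\mathbb Ev$ between $0$ and $r\geq1$.*

*Within each $r$, the empirical second moments converge in probability to these covariances, and $\max_i|y^r_i|=o_{\mathbb P}(n^{1/2})$. The functions may depend on $n$ if their fourth moments are bounded and the covariances are fixed.*

*Proof.* The irregular terms have total absolute value $O_{\mathbb P}(n^{1/4})$ and can be dropped. The other terms are centered, have uniformly integrable squares, and have a dependency graph of bounded degree. Two of them with different $(r,i)$ share at most one latent variable. Since $\mathbb Eu=0$, their covariance vanishes unless the shared variable is the argument of $u$ in each permuted term. This gives the stated covariances. Lemma A.1 and the Cramér–Wold device give the limits, and uniform integrability bounds the maximum. ∎

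The last lemma is a variant of Hoeffding's (1952) device that allows random limits. Write $W_r=W(A_{\pi_r},B)$.

**Lemma A.5 (Limit of the $p$-value).** *Suppose that, after a common deterministic scaling, $(|W_0|,\dots,|W_m|)\rightsquigarrow(\omega_0,\dots,\omega_m)$ for every $m$, and that $\mathbb P(\omega_0=\omega_1)=0$. If the limits are exchangeable, then $p_{\rm QAP}\rightsquigarrow{\rm Unif}(0,1)$. If they are independent, then $p_{\rm QAP}\rightsquigarrow\bar F_1(\omega_0)$, where $\bar F_r(t)=\mathbb P(\omega_r>t)$.*

*Proof.* We have
$$\mathbb Ep_{\rm QAP}^m=\mathbb P(|W_r|\ge|W_0|\text{ for all }r\in[m])\to\mathbb P(\omega_r>\omega_0\text{ for all }r\in[m]).$$
The limit is $1/(m+1)$ in the first case and $\mathbb E\bar F_1(\omega_0)^m$ in the second. Moments determine weak convergence on $[0,1]$. ∎

## B. Proofs of the main results

### B.1 Proof of Theorem 3.1

**Step I. Intact and split units.** Let $\mathcal Z$ be the disjoint union of $[0,1]$ and $[0,1]^2$, and let $P$ and $Q$ be Lebesgue measure on the two pieces. An *intact* point $z=x$ has coordinates $z^a=z^b=x$. A *split* point $z=(x,x')$ has $z^a=x$ and $z^b=x'$. For bounded $f,g$, define the symmetric kernel
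$$T(z,\tilde z)=\begin{cases}\mathbb E\{f(a_{12})g(b_{12})\mid X_1=z,X_2=\tilde z\},&z,\tilde z\text{ both intact},\\ \alpha_f(z^a,\tilde z^a)\,\beta_g(z^b,\tilde z^b),&\text{otherwise}.\end{cases}$$
Define $T'$ from a second bounded pair $f',g'$. For $I\subset[4]$, put
$$t_I=\int T(z_1,z_2)T(z_2,z_3)T'(z_3,z_4)T'(z_4,z_1)\prod_{i\notin I}P(dz_i)\prod_{i\in I}Q(dz_i).$$
With $i'$ as in Section 3.1,
$$t_I=\mathbb E\{f(a_{12})f(a_{23})f'(a_{34})f'(a_{41})\cdot g(b_{1'2'})g(b_{2'3'})g'(b_{3'4'})g'(b_{4'1'})\}.$$
Indeed, distinct dyads are independent given the $X_i$, and the two cycles share a dyad exactly when both of its endpoints are intact. The expectation factorizes for $I=[4]$, because the cycles are then disjoint. It factorizes for $|I|\le2$ by $\mathrm H_6$. Hence
$$t_I=t_{[4]}\qquad\text{for }|I|\le2. \tag{B.1}$$

**Step II. A sum of squares.** Put
$$\Theta(z,z')=\int T(z,\tilde z)T'(\tilde z,z')\,(P-Q)(d\tilde z).$$
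Expanding the square gives
$$\iint\Theta(z_2,z_4)^2\,(P+Q)(dz_2)\,(P+Q)(dz_4)=\sum_{I\subset[4]}(-1)^{|I\cap\{1,3\}|}\,t_I. \tag{B.2}$$

First take $T'=T$. Then $t_I$ is invariant under rotations of the cycle. The four terms with $|I|=3$ are equal, and two of them have each sign, so they cancel. The same holds for $|I|=1$. What remains is the left side of (3.1), which is zero by (B.1). Thus $\Theta=0$ almost everywhere when $T'=T$.

Now take general $T$ and $T'$. In $t_I$, the variable $z_2$ lies between two factors $T$, and $z_4$ lies between two factors $T'$. By the case just proved, either variable can be integrated against $P$ or $Q$ with the same result. Hence $t_I=t_{I\cap\{1,3\}}=t_{[4]}$ for every $I$, and (B.2) vanishes again. So for all $T$ and $T'$,
$$\Theta=0\qquad(P+Q)^2\text{-almost everywhere}. \tag{B.3}$$

**Step III. Part 1.** Take $z$ and $z'$ split in (B.3), and integrate against a product of functions of their four coordinates. This gives $\mathbb E(uu'vv')=\mathbb E(uu')\mathbb E(vv')$ for $u,u',v,v'$ in the ranges of $\alpha_f,\alpha_{f'},\beta_g,\beta_{g'}$. By multilinearity, the identity holds on the linear spans. In particular, $\|uv\|_2=\|u\|_2\|v\|_2$ there. Multiplication is therefore continuous into $L^2$, and the identity extends to $\mathcal F$ and $\mathcal G$.

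**Step IV. Part 2.** In this step, let $(\lambda_k,u_k)$ and $(\mu_l,v_l)$ be the eigenpairs of $\alpha_f$ and $\beta_g$, and let $\Phi$ be the restriction of $T$ to intact points. By part 1, the functions $u_kv_l$ are orthonormal.

In (B.3), take $T'=T$, $z$ intact and $z'$ split, and integrate against $u_k(z'^a)v_l(z'^b)$. The result is
$$\lambda_k\mu_l\,\Phi(u_kv_l)=(\lambda_k\mu_l)^2\,u_kv_l .$$
So $u_kv_l$ is an eigenfunction of $\Phi$ with eigenvalue $\lambda_k\mu_l$. Moreover,
$${\rm tr}(\Phi^4)=t_\emptyset=t_{[4]}=\sum_{k,l}(\lambda_k\mu_l)^4,$$
so these eigenfunctions exhaust the nonzero spectrum of $\Phi$. It follows that
$$\Phi(x,y)=\sum_{k,l}\lambda_k\mu_lu_k(x)v_l(x)u_k(y)v_l(y)=\alpha_f(x,y)\beta_g(x,y).$$
The last equality holds because products of the partial sums of the two expansions converge in $L^1$. Letting $f$ and $g$ range over indicators of rational half-lines proves part 2.

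Part 2 gives $\phi=\alpha\beta$. Applying part 1 to the sections of $\alpha$ and $\beta$ gives $\phi_1=\alpha_1\beta_1$. Applying it to their eigenfunctions gives the expansion of $\phi$. ∎

### B.2 Proof of Theorem 3.2

Put $C^r=A_{\pi_r}\circ B$ and $s_n^2=1+n\eta_\alpha\eta_\beta$.

**Step I. Removing the sample means.** Let $J$ have all off-diagonal entries equal to one. Then
$$\widehat C(A_{\pi_r},B)-C^r=-\bar aB-\bar bA_{\pi_r}+\bar a\bar bJ .$$
We have $|\bar a|\le\|A\|_*/(n-1)$ and $\|J\|_*\le n$. Since $\eta_\alpha,\eta_\beta\le1/2$, we also have $(1+n\eta_\alpha)(1+n\eta_\beta)\le2ns_n^2$. Lemma A.3 now gives, uniformly over models,
$$\|\widehat C(A_{\pi_r},B)-C^r\|_*\le K\|A\|_*\|B\|_*/n=O_{\mathbb P}(s_n/\sqrt n). \tag{B.4}$$

**Step II. Part 1.** Put $y^0_i=\phi_1(X_i)$, and $y^r_i=\alpha_1(X_{\pi_r(i)})\beta_1(X_i)$ for $r\ge1$. We claim that
$$\|C^r-(y^r_i+y^r_j)_{i\ne j}\|_*=O_{\mathbb P}(1), \tag{B.5}$$
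uniformly over models with bounded $\mathbb E(a_{12}^2b_{12}^2)$.

For $r=0$, the difference is a degenerate dyadic array, and Lemma A.3 applies. For $r\ge1$, write $a_{ij}=\alpha_1(X_i)+\alpha_1(X_j)+a^\circ_{ij}$, where $a^\circ$ is degenerate, and decompose $b_{ij}$ likewise. The products involving $a^\circ$ or $b^\circ$ are $O_{\mathbb P}(1)$ by Lemma A.3. What remains of the difference is $x_iz_j+x_jz_i$, with $x_i=\alpha_1(X_{\pi_r(i)})$ and $z_i=\beta_1(X_i)$. Its seminorm is at most
$$\frac Kn\Big\{\Big|\sum x_i\Big|+\Big(\sum x_i^2\Big)^{1/2}\Big\}\Big\{\Big|\sum z_i\Big|+\Big(\sum z_i^2\Big)^{1/2}\Big\}=O_{\mathbb P}(1).$$
This proves (B.5).

The matrix $(y_i+y_j)$ has $N=2(1-1/n)\sum_iy_i$ and row sums $(n-2)y_i+\sum_jy_j$. Part 1 therefore follows from (B.4), (B.5) and Lemma A.4.

**Step III. Truncation for part 2.** Now $s_n=1$ and $\mathbb Eu_k=\mathbb Ew_j=0$. Fix $q$. Let $\alpha^{(q)},\beta^{(q)},\phi^{(q)}$ retain the first $q$ terms of the spectral expansions. Let $a',b'$ be the entries clipped to $[-q,q]$ and then centered, and let $\alpha',\beta'$ be their conditional means. Regard kernels as arrays by evaluating them at $(X_i,X_j)$. Define
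$$\Gamma^0=\phi^{(q)},\qquad\Gamma^r=\alpha^{(q)}_{\pi_r}\circ\beta^{(q)}\ \ (r\ge1),\qquad\Xi^r=a'_{\pi_r}\circ b'-\alpha'_{\pi_r}\circ\beta'\ \ (r\ge0).$$
We claim that
$$\lim_{q\to\infty}\sup_n\mathbb E\|C^r-\Gamma^r-\Xi^r\|_*=0. \tag{B.6}$$

For $r=0$, the difference is a degenerate dyadic array. Its entries tend to zero in $L^2$, because $\phi^{(q)}\to\phi$ and $a'_{12}b'_{12}\to a_{12}b_{12}$ in $L^2$.

For $r\ge1$, put $e=a-\alpha$, $e'=a'-\alpha'$, $d=b-\beta$ and $d'=b'-\beta'$. With the first factor of each entrywise product permuted, the difference equals
$$(\alpha-\alpha^{(q)})\beta+\alpha^{(q)}(\beta-\beta^{(q)})+(e-e')b+e'(b-b')+(\alpha-\alpha')d+\alpha'(d-d').$$
Each product has a degenerate factor, and the product of the two $L^2$ norms tends to zero. Lemma A.3 gives (B.6) in both cases.

In the next two steps, fix $q$ and a sequence of good permutations.

**Step IV. The idiosyncratic part.** Given $X=(X_i)$, the entries $a'_{ij},b'_{ij}$ with $i<j$ are mutually independent. The $\Xi^r_{ij}$ are therefore bounded and conditionally centered, and they have a conditional dependency graph of bounded degree. For a fixed $r$, they are conditionally independent.

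The conditional covariance of $N(\Xi^r)$ and $N(\Xi^{r'})$ is $n^{-2}$ times a sum of $O(n^2)$ bounded functions of $X$. Each function involves boundedly many $X_i$, and each $X_i$ enters $O(n)$ of them. By Lemma A.1, this covariance equals its mean plus $o_{\mathbb P}(1)$.

For $r=r'$, the mean tends to $2\tau_{r,q}^2$, where
$$\tau_{0,q}^2=\|a'_{12}b'_{12}\|_2^2-\|\alpha'\beta'\|_2^2,\qquad\tau_{r,q}^2=\|a'_{12}\|_2^2\|b'_{12}\|_2^2-\|\alpha'\|_2^2\|\beta'\|_2^2\quad(r\ge1).$$

For $r\ne r'$, we may assume $r'\ge1$. Two terms that share only the entry $b'_{ij}$ have conditional covariance
$$\alpha'_{\pi_r(i)\pi_r(j)}\,\alpha'_{\pi_{r'}(i)\pi_{r'}(j)}\,{\rm Var}(b'_{ij}\mid X).$$
For all but $o(n^2)$ dyads, the middle factor is independent of the other two and has mean zero. The same argument applies to terms that share only an entry of $a'$, and only $o(n^2)$ pairs of terms share both entries. So the mean tends to zero.

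By Lemma A.1, the conditional law of $(N(\Xi^r))_r$ converges in probability to that of $(\sqrt2\tau_{r,q}\zeta_r)_r$. In particular, this vector is asymptotically independent of statistics that depend only on $X$.

Next,
$$D(\Xi^r)=n^{-2}\sum_{i\ne j}(\Xi^r_{ij})^2+n^{-2}\sum_{i,j,k\text{ distinct}}\Xi^r_{ij}\Xi^r_{ik}=\tau_{r,q}^2+o_{\mathbb P}(1).$$
Here the first sum converges by Lemma A.1, and the second has conditional mean zero and conditional variance $O(1/n)$.

**Step V. The finite-rank part.** Drop the superscript $r$. We can write $\Gamma_{ij}=\sum_s\nu_sy_{si}y_{sj}$, where $y_{si}$ is $w_s(X_i)$ for $r=0$, and $u_k(X_{\pi_r(i)})v_l(X_i)$ for $r\ge1$ and $s=(k,l)$. Put $Z_{s,n}=n^{-1/2}\sum_iy_{si}$. Row $i$ of $\Gamma$ sums to $\sum_s\nu_s(n^{1/2}Z_{s,n}y_{si}-y_{si}^2)$. Lemma A.4 gives $n^{-2}\sum_iy_{si}^4=o_{\mathbb P}(1)$, and hence
$$N(\Gamma)=\sum_s\nu_s(Z_{s,n}^2-1)+o_{\mathbb P}(1),\qquad D(\Gamma)=\sum_s\nu_s^2Z_{s,n}^2+o_{\mathbb P}(1).$$
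The cross term in $D(\Gamma+\Xi)$ is $o_{\mathbb P}(1)$, because $n^{-3/2}\sum_{i\ne j}y_{si}\Xi_{ij}$ has conditional mean zero and conditional variance $O_{\mathbb P}(1/n)$. By Lemma A.4, the $Z_{s,n}$ converge jointly over $r$ and $s$, with the covariances stated in the theorem.

This proves (3.2) for $\Gamma^r+\Xi^r$, with truncated sums and with $\tau_{r,q}$ in place of $\tau_r$. As $q\to\infty$, the sums converge in $L^1$ and $\tau_{r,q}\to\tau_r$. Since $N$ and $D^{1/2}$ are Lipschitz in $\|\cdot\|_*$, (B.4) and (B.6) complete the proof. ∎

### B.3 Proof of Theorem 3.3

Under $\mathrm H_6$, we have $\mathbb E(a_{12}^2b_{12}^2)=1$, and Theorem 3.1 gives $\eta_\phi=\eta_\alpha\eta_\beta$. If this number is positive, the result follows from part 1 of Theorem 3.2 and Lemma A.5.

Otherwise we may assume $\alpha_1=0$, since $W(A_\pi,B)=W(B_{\pi^{-1}},A)$. By Theorem 3.1, part 2 of Theorem 3.2 applies with $w_{kl}=u_kv_l$ and $\nu^0_{kl}=\lambda_k\mu_l$. All the $\tau_r$ then have a common value $\tau$.

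**Step I. Exchangeability.** Theorem 3.1 gives $\mathbb E(w_{kl}u_{k'})=\mathbf 1\{k=k'\}\mathbb Ev_l$. So for all $r\ge0$ we can represent the limit by
$$Z^r_{kl}=Y_k\,\mathbb Ev_l+\mathbb G^r_k(v_l-\mathbb Ev_l).$$
Here the $Y_k$ are standard normal, the $\mathbb G^r_k$ are isonormal Gaussian processes on the mean-zero functions in $L^2[0,1]$, and all are independent. Given $Y=(Y_k)$, the limits in (3.2) are independent copies of one pair $(N,D)$. Also $D>0$ almost surely, because either $\tau>0$ or the sum in (3.2) is nonempty.

**Step II. Absence of ties.** It suffices to show that, for almost every $Y$ and all $t\ge0$, the events $N^2=t$ and $N^2=tD$ have conditional probability zero. If $\tau>0$, this follows by conditioning on everything except $\zeta$.

If $\tau=0$, both $\alpha$ and $\beta$ are nonzero. Take a mean-zero function $h$ with $\|h\|_2=1$, put $\xi=\mathbb G_1(h)$, and condition on all Gaussian variables orthogonal to $\xi$. Then $N$ and $D$ are polynomials in $\xi$ of degree at most two. The coefficient of $\xi^2$ in $N$ is $\lambda_1\langle h,\beta h\rangle$. If this is nonzero for some $h$, then $N^2-t$ and $N^2-tD$ have degree four, and so have finitely many roots.

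If it is zero for every $h$, then $\beta(x,y)=\beta_1(x)+\beta_1(y)$. Put $c=\|\beta_1\|_2>0$ and $h=\beta_1/c$. The eigenvalues of $\beta$ are $\pm c$, with eigenfunctions $(1\pm h)/\sqrt2$. Thus
$$N=2c\sum_k\lambda_kY_k\mathbb G_k(h),\qquad D=c^2\sum_k\lambda_k^2\{Y_k^2+\mathbb G_k(h)^2\}.$$
When $Y_1\ne0$, $N$ is a nonconstant affine function of $\xi$, and $D$ is positive at its root. Again, neither $N^2-t$ nor $N^2-tD$ is the zero polynomial.

Lemma A.5 now gives the result for both statistics. ∎

### B.4 Proof of Theorem 3.4

Take any sequence of models in $\mathcal M_6(M)$. By Pólya's theorem, it suffices to show that $p_{\rm QAP}\rightsquigarrow{\rm Unif}(0,1)$. By (B.4), we may work with $\mathbf N=(N(C^r)/s_n)_{r=0}^m$. Constants in this proof may depend on $M$ and $m$.

**Step I. Hybrid models.** In hybrid $i\in\{0,\dots,n\}$, keep $A$ and set $b_{kl}=F_b(X'_k,X'_l,U'_{kl})$. The $U'_{kl}$ are new independent uniform variables. The variable $X'_k$ is a new independent uniform variable for $k\le i$, and it equals $X_k$ for $k>i$. By part 2 of Theorem 3.1, hybrid $0$ has the original law. In hybrid $n$, the networks are independent.

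We claim that in every hybrid, for every fixed permutation $\pi$ and every $k$,
$$\Big\|\sum_{l\ne k}a_{\pi(k)\pi(l)}b_{kl}\Big\|_3\le K\sqrt n\,s_n. \tag{B.7}$$

The two factors of a summand have the joint law of $(a_{12},b_{12})$, $(a_{12},b_{13})$ or $(a_{12},b_{34})$ in the original model. They are thus independent, and the summand has $L^4$ norm at most $M^{1/2}$. Discard the terms with $l\in\{\pi(k),\pi^{-1}(k)\}$, and condition on the latent variables of units $k$ and $\pi(k)$. Each remaining term has conditional mean $\alpha_1(X_{\pi(k)})\beta_1(X'_k)$. When $\pi(l)=l$ and $X_l'=X_l$, this uses part 1 of Theorem 3.1.

The conditional dependency graph of these terms has degree at most two, so they split into three conditionally independent families. By the Marcinkiewicz–Zygmund inequality, their centered sum has $L^3$ norm at most $K\sqrt n$.

The conditional mean has $L^4$ norm $\|\alpha_1\|_4\|\beta_1\|_4\le(M\eta_\alpha\eta_\beta)^{1/2}$. This is clear when its two arguments are independent. When they coincide, $\mathrm H_5$ gives
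$$\mathbb E(\alpha_1\beta_1)^4=\mathbb E\phi_1^4=\mathbb E\prod_{j=2}^5a_{1j}b_{1j}=\mathbb E\alpha_1^4\,\mathbb E\beta_1^4 .$$
This proves (B.7).

**Step II. Replacement.** Fix the permutations, and compare hybrids $i-1$ and $i$. Let $\mathcal E$ be generated by all latent and error variables that do not involve unit $i$. Write $\mathbf N=\mathbf N_{-i}+\boldsymbol\delta$, where $\boldsymbol\delta$ collects the terms containing an entry from row $i$ of $A$ or $B$. Then $\mathbf N_{-i}$ is $\mathcal E$-measurable and is common to both hybrids. The $r$th coordinate of $\boldsymbol\delta$ involves only rows $i$ and $\pi_r^{-1}(i)$ of $C^r$. So (B.7) gives $\mathbb E|\boldsymbol\delta|^3\le Kn^{-3/2}$.

The first two conditional moments of $\boldsymbol\delta$ are linear combinations, with $\mathcal E$-measurable coefficients, of terms $\mathbb E(\xi_a\xi_b\mid\mathcal E)$. Here $\xi_a$ is a product of at most two entries from row $i$ of $A$, and $\xi_b$ is a product of at most two entries from row $i$ of $B$.

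Integrating out the errors turns $\xi_a$ into $u(X_i)u'(X_i)$. Each of $u,u'$ is the constant $1$, a section $\alpha(\cdot,X_j)$, or a section $\alpha_f(\cdot,X_j)$ with $f(a)=a^2$. Hence $u,u'\in\mathcal F$ almost surely. Likewise, $\xi_b$ becomes $v(X'_i)v'(X'_i)$ with $v,v'\in\mathcal G$. By part 1 of Theorem 3.1, the two hybrids have the same first two conditional moments.

Let $\psi$ be bounded with bounded derivatives up to order three. By Taylor's theorem, each replacement changes $\mathbb E\psi(\mathbf N)$ by $O(n^{-3/2})$. The total change from hybrid $0$ to hybrid $n$ is $O(n^{-1/2})$.

In hybrid $n$, with random permutations, $\mathbf N$ is exchangeable. It is also tight, by part 1 of Lemma A.3 applied to $C^0$. Every subsequence therefore has a further subsequence along which $\mathbf N$ has the same exchangeable limit in hybrids $0$ and $n$.

**Step III. Absence of ties.** Work in hybrid $n$. Passing to a subsequence, we may assume that $s_n\to\infty$ or that $s_n$ is bounded. In the first case, apply (B.5), and then Lemma A.4 with the functions $\alpha_1/\eta_\alpha^{1/2}$ and $\beta_1/\eta_\beta^{1/2}$. The limit has independent $\mathcal N(0,4)$ coordinates.

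In the second case, we may assume by symmetry that $\eta_\alpha\to0$. Fix good permutations. For either choice of sign, put
$$\Lambda=N(C^0)\pm N(C^1)=\frac1n\sum_{i\ne j}a_{ij}h_{ij},\qquad h_{ij}=b_{ij}\pm b_{\pi_1^{-1}(i)\pi_1^{-1}(j)} .$$
Generate $A$ by drawing a network on $2n$ units $(i,\pm1)$ and keeping the units $(i,\epsilon_i)$, where the $\epsilon_i$ are independent fair signs. Given everything else, $\Lambda$ is a multilinear quadratic polynomial in these signs. The coefficient of $\epsilon_i\epsilon_j$ is $2h_{ij}d_{ij}/n$, where
$$d_{ij}=\frac14\sum_{s,t=\pm1}st\,a_{(i,s)(j,t)},\qquad\mathbb Ed_{ij}^2=\frac{1-2\eta_\alpha}4 .$$
For all but $o(n^2)$ dyads, $\mathbb Eh_{ij}^2=2$. The variables $h_{ij}^2d_{ij}^2$ have bounded second moments and a dependency graph of degree $O(n)$. By Lemma A.1, the squared quadratic coefficients sum to $1+o_{\mathbb P}(1)$. The conditional variance of $\Lambda$ is at least this sum.

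Let $\partial_i\Lambda$ be half the difference between the values of $\Lambda$ at $\epsilon_i=1$ and $\epsilon_i=-1$. In the notation of Lemma A.2, $\sum_{I\ni i}c_I^2=\mathbb E_\epsilon(\partial_i\Lambda)^2$. By (B.7),
$$\mathbb E\max_i\{\mathbb E_\epsilon(\partial_i\Lambda)^2\}^{3/2}\le\sum_i\mathbb E|\partial_i\Lambda|^3=O(n^{-1/2}).$$
Lemma A.2 now gives $\limsup_n\mathbb P(|\Lambda|\le\delta)\le K\delta^{1/2}$. So the first two coordinates of the limit have different absolute values almost surely.

Every subsequential limit is thus exchangeable and has no ties. As in Lemma A.5, $\mathbb Ep_{\rm QAP}^m\to1/(m+1)$ for every $m$, which proves the theorem. ∎

### B.5 Proof of Theorem 4.1

**Step I. Two independent events.** Let $F$ and $F'$ be four-cycles on subsets of $[5]$. Let $E_a$ be the event that $R$ alternates around $F$, and let $E_b$ be the event that $S$ is constant on $F'$. Then
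$$\mathbb P(E_a)=(1-\theta^2)^2/8,\qquad\mathbb P(E_b)=\theta^4+(1-\theta)^4 .$$

The cycles share at least three vertices. Fix three of them. On $E_a$, one of these has $R=0$ and therefore $S=1$. So $E_a\cap E_b$ requires $S=1$ throughout $F'$, which has probability $(1-\theta)^4$. Given this event, the values of $R$ at the three fixed vertices are independent fair bits, independent of its value at the fourth vertex of $F$. Alternation then has probability $1/8$. By (4.1),
$$\mathbb P(E_a\cap E_b)=(1-\theta)^4/8=\mathbb P(E_a)\mathbb P(E_b).$$

**Step II. Five-unit independence.** Two arrays of signs are independent if and only if $a_F=\prod_{ij\in F}a_{ij}$ and $b_{F'}=\prod_{ij\in F'}b_{ij}$ are uncorrelated for all edge sets $F$ and $F'$.

In Example 4.1, $A$ and $B$ are independent given $(R,S)$. Averaging over the $\epsilon_i$ and $\sigma_i$ shows that $\mathbb E(a_F\mid R,S)=0$ unless $F$ is bipartite with all degrees even. The same holds for $b_{F'}$. On five vertices, a nonempty edge set of this kind is a four-cycle. For four-cycles, the conditional means are $\mathbf 1\{E_a\}/8$ and $\mathbf 1\{E_b\}/8$. Step I then gives $\mathrm H_5$.

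In Example 4.2, condition on all $\sigma_i$ and $\sigma'_i$. The nonzero entries are then signs on two fixed bipartite graphs, so again only four-cycles matter. Let $O$ be the $L\times L$ matrix of ones. The conditional mean of a four-cycle product given $(R,S)$ is $L^{-4}{\rm tr}(M_1M_2M_3M_4)$. Each $M_i$ is $G$ or $O$, and the number of factors $G$ is even.

Since $G^2=LI$ and $GO=OG=\sqrt L\,O$, this mean is $1$ when there is no factor $G$, and $1/L$ otherwise. The conditional means of $a_F$ and $b_{F'}$ are therefore
$$L^{-1}+(1-L^{-1})\mathbf 1\{E_a\}\qquad\text{and}\qquad L^{-1}+(1-L^{-1})\mathbf 1\{E_b\}.$$
By Step I, $A_{[5]}$ and $B_{[5]}$ are independent given $(\sigma,\sigma')$. Their conditional laws depend only on $\sigma$ and only on $\sigma'$, respectively. Since $\sigma$ and $\sigma'$ are independent, $\mathrm H_5$ follows.

**Step III. Limits and spectra.** Both examples have $\alpha_1=\beta_1=\phi_1=0$ and, after standardization, satisfy the conditions of part 2 of Theorem 3.2. Because $\mathbb Ev_l=0$, the limits are independent over $r$. For either statistic they have no atoms, since $N^2-t$ and $N^2-tD$ have degree four in any one $Z^r_s$. By Lemma A.5, $p_{\rm QAP}\rightsquigarrow\bar F_1(\omega_0)$.

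In Example 4.1, the kernels are tensor products of the following factors.

| Factor | Nonzero eigenvalues |
|---|---|
| $\epsilon_i\epsilon_j$ | $1$ |
| $\mathbf 1\{\sigma_i\ne\sigma_j\}$ | $\pm1/2$ |
| $\mathbf 1\{R_i\ne R_j\}$ | $\pm\sqrt{1-\theta^2}/2$ |
| $\mathbf 1\{S_i=S_j\}$ | $\theta,\ 1-\theta$ |
| $\mathbf 1\{R_i\ne R_j,\ S_i=S_j\}$ | $\pm(1-\theta)/2$ |

Hence, with every value repeated four times,
$$\nu^0:\ \pm\frac{1-\theta}8,\qquad\nu^1:\ \pm\frac{\theta\sqrt{1-\theta^2}}8,\ \ \pm\frac{(1-\theta)\sqrt{1-\theta^2}}8 . \tag{B.8}$$
The two spectra have $8$ and $16$ terms, both sum to zero, and $\tau_0,\tau_1>0$.

**Step IV. Tails.** Consider a limit (3.2) with $d$ nonzero eigenvalues that sum to zero, and with $\tau>0$. Write $|Z|^2=\sum Z_s^2$ and $V=\sum\nu_s^2Z_s^2$. Then $N=\sum\nu_sZ_s^2+\sqrt2\tau\zeta$ and $D=V+\tau^2$. We show that, as $t\to\infty$,
$$\log\mathbb P(|N|>t)\sim-\frac t{2\max_s|\nu_s|},\qquad\mathbb P(|N|>2t\sqrt D)\asymp t^{-d-1}e^{-t^2}. \tag{B.9}$$

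In the first relation, Chernoff's bound gives the upper estimate. The term with the largest $|\nu_s|$, with the other terms restricted to a bounded set, gives the lower estimate.

For the second relation, first restrict to $|Z|\le1/t$, an event whose probability has order $t^{-d}$. On this event, $\zeta>\sqrt2\,t+K/t$ implies $N>2t\sqrt D$. This gives the lower bound.

For the upper bound, Cauchy–Schwarz gives $N^2\le(|Z|^2+\zeta^2)(V+2\tau^2)$. So $|N|>2t\sqrt D$ implies, for some $\kappa>0$,
$$|Z|^2+\zeta^2>2t^2\Big(1+\frac V{V+2\tau^2}\Big)\ge2t^2\{1+\kappa\min(|Z|^2,1)\}.$$
The part of this event with $|Z|>1$ has probability at most $\mathbb P\{\chi^2_{d+1}>2(1+\kappa)t^2\}$, which is negligible. The part with $|Z|\le1$ has probability at most
$$Kt^{-1}e^{-t^2}\,\mathbb Ee^{-\kappa t^2|Z|^2}\le Kt^{-d-1}e^{-t^2}.$$
This proves (B.9).

Since $\tau_0,\tau_1>0$, the functions $\bar F_0$ and $\bar F_1$ are continuous and strictly decreasing. Thus $\rho(\gamma)=\bar F_0(t_\gamma)$, where $\bar F_1(t_\gamma)=\gamma$. For $W_{\rm raw}$, (B.8) and (B.9) give $\log\bar F_0(t)/\log\bar F_1(t)\to\sqrt{1-\theta^2}$. For $W_{\rm stu}$, they give $\bar F_0(t)/\bar F_1(t)\asymp t^8$ and $t_\gamma^2\sim\log(1/\gamma)$. This proves part 1.

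**Step V. Removing the idiosyncratic errors.** The kernel $G$ has operator norm $L^{-1/2}$ under the uniform distribution on $[L]$. Before standardization, each of the kernels $\alpha,\beta,\phi$ in Example 4.2 is therefore within $3L^{-1/2}$, in operator norm, of its counterpart in Example 4.1. Standardization multiplies $\alpha$ and $\beta$ by $\sqrt2$, and $\phi$ by $2$.

Let $L\to\infty$. By Weyl's inequality, $8$ terms of $\nu^0$ and $16$ terms of $\nu^1$ converge to twice the values in (B.8), and all other terms tend to zero uniformly. For every $L$, each full spectrum has sum of squares one. By Lindeberg's theorem and the law of large numbers, the small terms contribute an independent normal variable to $N$ and a constant to $D$. So the laws (3.2) converge to laws of the same form, with spectra twice those in (B.8). The doubled spectra have sums of squares below one, so the corresponding $\tau_r$ are positive. Write $\bar F_r^L$ and $\bar F^\infty_r$ for the tail functions at $L$ and in the limit.

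By (B.9), $\bar F_0^\infty(t)/\bar F_1^\infty(t)\to\infty$ for both statistics. For every small enough $\gamma$ and either statistic, we can therefore choose $t$ with $\bar F_1^\infty(t)<\gamma$ and $\bar F_0^\infty(t)>c\gamma$. Both inequalities persist for all large $L$, and then
$$\liminf_{n\to\infty}\mathbb P(p_{\rm QAP}\le\gamma)\ \ge\ \mathbb P\{\bar F^L_1(\omega_0)<\gamma\}\ \ge\ \bar F^L_0(t)\ >\ c\gamma .$$
This proves part 2. ∎
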